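\documentclass{amsart}
\usepackage{bm,amssymb,mathtools,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{nts}[thm]{Notation}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\BB}[1]{\mathfrak{B}(#1)}
\newcommand{\KK}{\bm{K}}
\newcommand{\HH}{\bm{H}}
\newcommand{\ind}{\bm{1}}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\bg}{\bm{\gamma}}
\newcommand{\bd}{\bm{\delta}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bz}{\bm{z}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title[On the typical number of concepts]{On the typical number of formal concepts of random contexts of density $1-c/n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a random formal context on $n$ elements, each an object with probability $p$, in which incidences occur independently with probability $1-c/n$.
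For all fixed $0<p<1$ and $c>0$, we prove that the number of formal concepts is $e^{(\Phi+o(1))n}$ with high probability, where $\Phi$ is the largest Bethe value of a solution of an explicit recursion on a Galton--Watson tree.
The average number is exponentially larger.
The corresponding formula holds for the maximal independent sets of $G(n,c/n)$ for every fixed $c>0$.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}
\noindent
If one draws a formal context at random, how many concepts will one see?
Sakurai~\cite{Sak} approached this question through a model with $n$ elements, a probability $p$ of being an object, and a probability $q$ of incidence.
He found an exact formula for the average number of concepts and a superpolynomial lower bound for $p=q=1/2$.
Averages in related models appear in~\cite{EL,LRS}.
For constant density and polynomially related numbers of objects and attributes, Bodini~\cite{Bod} recently showed that the number of concepts is concentrated around its average.

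Sakurai's model also admits densities such as $q=1-1/n$.
On the scale $q=1-c/n$ the number of concepts is exponential in $n$, and we shall see that the average no longer answers the question.
For small $c$, the graph of non-incidences splits into small components, and the concepts can be counted component by component.
The difficulty begins when a giant component appears.

In this article, we determine the typical exponential growth rate for \emph{every} fixed $c>0$ and $0<p<1$, and show that it is strictly below the growth rate of the average (Theorem~\ref{thm:main}).
Concepts are the maximal independent sets of a bipartite graph, and our proof does not use bipartiteness.
It therefore also gives the growth rate of the number of maximal independent sets of the Erd\H{o}s--R\'enyi graph of any fixed average degree (Theorem~\ref{thm:er}).
Both results come from a variational formula that also covers prescribed degrees (Theorem~\ref{thm:var}).

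The closest earlier work is that of Dall'Asta, Pin and Ramezanpour~\cite{DPR}, who studied maximal independent sets of sparse random graphs by the non-rigorous cavity method.
Our recursion is their replica symmetric equation at zero chemical potential, written in other coordinates.
To our knowledge, even the existence of the growth rate for all $c$ had not been proved in either model.

The main new ingredient is Theorem~\ref{thm:tree}.
On \emph{every} tree, and under \emph{every} product weighting of a distant boundary, the boundary of a random maximal independent set carries exponentially little information about the root.
The constants do not depend on the degrees.
A precedent is Martin's non-reconstruction theorem for the hard-core model of small fugacity on regular trees of any degree~\cite{Mar}.

To pass from trees to graphs we adapt several known ideas.
The Bethe variational problem on a random tree follows Dembo, Montanari and Sun~\cite{DMS}.
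Conditioning on neighbourhoods by means of colours follows Bordenave and Caputo~\cite{BC}.
Second moment arguments based on local statistics or non-reconstruction were developed by Bapst and Coja-Oghlan~\cite{BCO}, Backhausz, Bordenave and Szegedy~\cite{BBS}, and Shriver~\cite{Shr}.
The comparison with a planted model is in the style of Achlioptas and Coja-Oghlan~\cite{ACO}.
We prove the versions we need, which must allow hard constraints, unbounded degrees and several competing solutions.

\section{Preliminaries}
\subsection{Formal concept analysis}
Our terminology is that of~\cite{GW}.
A \emph{context} $K=(G,M,I)$ has a set $G$ of objects, a disjoint set $M$ of attributes, and an incidence relation $I\subseteq G\times M$.
Its \emph{concepts} are the maximal pairs $(A,B)$ with $A\times B\subseteq I$, and they form the set $\BB{K}$.
Join $g\in G$ to $m\in M$ whenever $(g,m)\notin I$.
Then $(A,B)$ is a concept exactly when $A\cup B$ is a maximal independent set of this \emph{non-incidence graph}.
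We write $Z(H)$ for the number of maximal independent sets of a graph $H$.

\subsection{Labellings}
A \emph{label} of an edge $uv$ is one of $u$, $v$ and $0$.
A \emph{pattern} at $v$ is a labelling of the edges at $v$.
It is \emph{valid} in two cases: all labels equal $v$, in which case $v$ is \emph{chosen}; or no label equals $v$ and some label is nonzero.
Taking the set of chosen vertices is a bijection from the everywhere valid labellings to the maximal independent sets.
The sum of the degrees in a vertex set $W$ is denoted by $\vol W$.

\begin{lem}\label{lem:basic}
Let $H$ be a finite graph.
\begin{enumerate}
\item For every vertex $v$ we have $Z(H-v)\le Z(H)\le 2Z(H-v)$. There is an at most two-to-one map $J\mapsto J^-$ from the maximal independent sets of $H$ to those of $H-v$ that changes $J$ only at $v$ and its neighbours.
\item At most $3^{\vol W}Z(H)$ labellings are valid at all vertices outside $W$.
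\end{enumerate}
\end{lem}
\begin{proof}
(1) A maximal independent set of $H-v$ becomes one of $H$ on adding $v$ if possible, and this is injective.
Conversely, extend $J\setminus\{v\}$ to a maximal independent set $J^-$ of $H-v$.
If $v\notin J$, then $J^-=J$.
Otherwise only neighbours of $v$ are added, and $J$ is recovered by removing them and adding $v$.

(2) Fix the labels of the edges meeting $W$.
Let $U$ consist of those $v\notin W$ whose edges to $W$, if any, all have label $v$.
The chosen vertices outside $W$ form a maximal independent set of $H[U]$, and they determine the remaining labels.
By (1), $Z(H[U])\le Z(H)$.
\end{proof}

The ball of radius $r$ about $v$ is denoted by $\Lambda_r(v)$.
A \emph{labelling of the ball} labels all edges meeting it.
An edge is a \emph{boundary edge} if exactly one end lies in the ball, and \emph{interior} if both do.
We write $\xi$ for the labels of the boundary edges.

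\subsection{Probabilistic tools}
We write $h$ for Shannon entropy and $\|\cdot\|$ for the $\ell^1$ norm.
For local convergence and unimodularity, that is, the mass transport principle, see~\cite{AL}.
We use two standard facts.
\begin{enumerate}
\item[(F1)] Let $\mu$ be a law on a finite set, and let $\mu^*$ maximize entropy among the laws that give the same means to the functions $f_1,\dots,f_j$.
Then $\mu^*$ is a limit of laws proportional to $\exp(\sum t_if_i)$, and $h(\mu^*)-h(\mu)\ge\frac12\|\mu-\mu^*\|^2$.
This is the Pythagorean identity~\cite[Section~3]{CS} combined with Pinsker's inequality.
\item[(F2)] Consider independent uniform perfect matchings between pairs of finite sets, with $N$ edges in total.
Suppose that a function changes by at most $C$ when two edges of one matching exchange ends.
Then it deviates from its mean by $s$ or more with probability at most $2\exp(-s^2/(2C^2N))$.
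This is Azuma's inequality with the edges exposed one at a time; compare~\cite[Theorem~2.19]{Wor}.
\end{enumerate}

\section{Random contexts}
In this section, we describe the model and state the main results.
Following~\cite{Sak}, we write $\KK\sim\kappa_{n,p,q}$ for the following random context.
Each element of $\{1,\dots,n\}$ is an object with probability $p$ and an attribute otherwise.
Each object has each attribute with probability $q$.
All choices are independent.

\begin{nts}
A \emph{message} is a pair $m=(x,y)$ with $0\le x\le y\le1-x$.
For $d\ge0$ messages $m_i=(x_i,y_i)$, set
\begin{equation}\label{eq:rec}
\begin{gathered}
\alpha=\prod_{i=1}^d(1-x_i),\qquad\gamma=\prod_{i=1}^d(1-y_i),\qquad z=1+\alpha-\gamma,\\
F(m_1,\dots,m_d)=\Bigl(\frac{\alpha-\gamma}{z},\frac{\alpha}{z}\Bigr).
\end{gathered}
\end{equation}
The value of $F$ is again a message. For two messages, set
\begin{equation}\label{eq:zeta}
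\zeta(m_1,m_2)=y_1(1-x_2)+(1-x_1)y_2+(1-y_1)(1-y_2).
\end{equation}
This equals $1+(y_1-x_1)(y_2-x_2)-x_1x_2$, so it lies in $[3/4,2]$.
\end{nts}

For $q=1-c/n$, the non-incidence graph converges locally to the following tree $T$.
The root $o$ is an object with probability $p$ and an attribute otherwise.
An object has $\mathrm{Poisson}(c(1-p))$ children, all attributes.
An attribute has $\mathrm{Poisson}(cp)$ children, all objects.
Let $T^{(1)}$ and $T^{(2)}$ be independent copies of $T$ conditioned on the root being an object and an attribute, respectively.
Put $\lambda=cp(1-p)$, and write $T_w$ for the subtree rooted at $w$.

\begin{dfn}
A \emph{solution} is a measurable function $m$ from rooted trees to messages such that almost surely
\[
m(T)=F\bigl(m(T_w):w\text{ is a child of }o\bigr).
\]
With $z$ computed from the children of $o$ by \eqref{eq:rec}, its \emph{Bethe value} is
\[
\mathcal P(m)=E\log z-\lambda\,E\log\zeta\bigl(m(T^{(1)}),m(T^{(2)})\bigr).
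\]
\end{dfn}

\begin{thm}\label{thm:main}
Fix $0<p<1$ and $c>0$, and let $\KK_n\sim\kappa_{n,p,1-c/n}$.
\begin{enumerate}
\item The Bethe value attains a maximum $\Phi$ over all solutions, and
\[
\frac1n\log|\BB{\KK_n}|\longrightarrow\Phi\quad\text{in probability.}
\]
\item The average satisfies $\liminf_n\frac1n\log E|\BB{\KK_n}|>\Phi$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:er}
Fix $c>0$. Define solutions and Bethe values using independent $\mathrm{Poisson}(c)$ Galton--Watson trees $T,T^{(1)},T^{(2)}$ and $\lambda=c/2$.
Then the Bethe value attains a maximum, and $\frac1n\log Z(G(n,c/n))$ converges to it in probability.
\end{thm}

If $c^2p(1-p)\le1$, then $T$ is almost surely finite, and Theorem~\ref{thm:main}(1) reduces to the elementary formula $\Phi=E(\log Z(T)/|T|)$.

\section{Boundary information on trees}\label{sec:tree}
In this section, we fix an arbitrary locally finite tree with root $o$ and a radius $r\ge4$.
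Give each boundary edge $e$ of $\Lambda_r(o)$ a positive weight $\omega_e(\ell)$ for each label $\ell$.
Draw a labelling $\sigma$ of the ball, valid at all its vertices, with probability proportional to $\prod_e\omega_e(\sigma_e)$.
These laws and their limits are called \emph{weighted laws}.

Given $\xi$, every weighted law is uniform on the valid extensions of $\xi$.
Define $m_o^\xi=(x,y)$ as follows.
The number $y$ is the conditional probability that $o$ is chosen.
The number $x$ is the conditional probability that $o$ is chosen and is the only chosen neighbour of some vertex.
For an edge $e$ at $o$, put
\[
\Delta(e)=\|\mathrm{law}(\sigma_e,\xi)-\mathrm{law}(\sigma_e)\otimes\mathrm{law}(\xi)\|.
\]

\begin{thm}\label{thm:tree}
There are absolute constants $C$ and $\theta<1$ such that every weighted law satisfies
\[
E\|m_o^\xi-Em_o^\xi\|\le C\theta^r\qquad\text{and}\qquad\Delta(e)\le C\theta^r\quad\text{for every edge $e$ at $o$.}
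\]
\end{thm}

Both quantities are continuous in the law, so we may assume that the weights are positive.
We first set up a recursion and then show that it contracts variances.

Let $Z_v^+$, $Z_v^-$ and $Z_v^0$ be the total weights of the labellings below $v$ that are valid at $v$ and its descendants in the ball, when the edge to the parent is labelled by $v$, by the parent, and by $0$, respectively.
The root is given a formal parent.
At depth $r+1$ these are the boundary weights.
Inside the ball, with products over the children $i$ of $v$,
\begin{equation}\label{eq:Z}
Z_v^+=\prod_iZ_i^-,\qquad Z_v^-=\prod_i(Z_i^++Z_i^0),\qquad Z_v^0=Z_v^--\prod_iZ_i^0.
\end{equation}
Hence $Z_v^0\le Z_v^-$ up to depth $r$, then $Z_v^-\le Z_v^++Z_v^0$ up to depth $r-1$, and then $Z_v^+\le Z_v^-$ up to depth $r-2$.
For $v$ of depth at most $r-2$, define
\begin{gather*}
\alpha=Z_v^+/Z_v^-,\qquad\gamma=1-Z_v^0/Z_v^-,\qquad\delta=\alpha-\gamma,\qquad z=1+\delta,\\
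x=\delta/z,\qquad y=\alpha/z,\qquad w=\gamma/z=y-x.
\end{gather*}
Then $0\le\gamma\le\alpha\le1$, so $(x,y)$ is a message.
Up to depth $r-3$, the recursion \eqref{eq:Z} becomes \eqref{eq:rec}.

Now count only the labellings with prescribed boundary labels $\xi$ below $v$.
The same inequalities hold, so all three counts vanish if $Z_v^{-,\xi}=0$.
Otherwise they define quantities $\ba,\bg,\bd,\bz,\bx,\by,\bw$ that depend on $\xi$ but not on the weights.
Put $m_v^\xi=(\bx,\by)$.
At the root this agrees with the earlier definition.
Indeed, the total weight is $Z_o^++Z_o^0$, and $\prod_iZ_i^0$ is the weight of the event that $o$ is chosen and each of its neighbours has another chosen neighbour.

Let $P_v$ and $\hat P_v$ be the laws of the boundary labels below $v$ that are proportional to $Z_v^{-,\xi}$ and to $Z_v^{+,\xi}+Z_v^{0,\xi}$, respectively. Then
\begin{equation}\label{eq:laws}
P_v=\bigotimes_i\hat P_i,\qquad\frac{d\hat P_v}{dP_v}=\frac{\bz}{z},
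\end{equation}
and $\hat P_o$ is the law of $\xi$.
\emph{We always regard $\ba,\bg,\bd$ under $P_v$, and $\bx,\by,\bw$ under $\hat P_v$.}
The mean of each is the corresponding plain letter.

Put $L=7/5$. For $\eta>0$, consider three conditions on a vertex:
\begin{align}
\Var\bd&\le L\eta\,\delta,\tag{a}\\
\Var\by&\le\eta\,y(1-y)\min\{1,\tfrac45+\gamma\},\tag{b}\\
\Var\bg&\le\eta\,\gamma(1-\gamma).\tag{c}
\end{align}

\begin{lem}\label{lem:contract}
Let $v$ have depth at most $r-3$.
If its children satisfy \textup{(b)} with $\eta$, then $v$ satisfies \textup{(c)} with $\eta$.
If they satisfy all three conditions with $\eta$, then $v$ satisfies \textup{(a)} and \textup{(b)} with $0.99\eta$.
\end{lem}
\begin{proof}
\emph{Step 1: change of measure.}
At any vertex of depth at most $r-2$, let $\bm f$ be one of $\ba,\bg,\bd$, with mean $f$.
By \eqref{eq:laws} and $\bz\ge1$,
\begin{equation}\label{eq:tilt}
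\Var_{\hat P}(\bm f/\bz)=z^{-3}E_P\frac{(z\bm f-f\bz)^2}{\bz}\le z^{-3}\Var_P(z\bm f-f\bz).
\end{equation}
Up to an additive constant, $z\bm f-f\bz$ equals $(1-\gamma)\ba+\alpha\bg$, $z\bg-\gamma\bd$ and $\bd$ in the three cases.
Under (a) and (c), the Cauchy--Schwarz inequality gives
\[
\Var(z\bg-\gamma\bd)\le\eta\gamma\bigl(z\sqrt{1-\gamma}+\sqrt{L\delta\gamma}\bigr)^2\le\eta\gamma(z^2+L\delta).
\]
Thus a child $i$ satisfying (a) and (c) has
\begin{equation}\label{eq:child}
\Var\bx_i\le L\eta\,x_i(1-x_i)^2,\qquad\Var\bw_i\le\eta\,w_i\bigl(1+Lx_i(1-x_i)\bigr).
\end{equation}
Since $0\le\bx_i\le1/2$, we also have, without any hypothesis,
\begin{equation}\label{eq:half}
E(1-\bx_i)^2\le1-\tfrac32x_i\le(1-x_i)^{3/2}.
\end{equation}

\emph{Step 2: products.}
Number the children $1,\dots,d$.
For a set $J$ of indices, put $A_J=\prod_{j\in J}(1-x_j)$ and $B_J=\prod_{j\in J}(1-y_j)$, with random versions $\bm A_J$ and $\bm B_J$.
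Subscripts such as ${<}i$ denote the evident intervals.
Since $x_i\le2(1-\sqrt{1-x_i})$, we have $x_iA_{\le i}^{1/2}\le2(A_{<i}^{1/2}-A_{\le i}^{1/2})$.
Summing gives
\begin{equation}\label{eq:tele}
\sum_ix_iA_{\le i}A_{>i}^{1/2}\le2\sqrt\alpha\,(1-\sqrt\alpha).
\end{equation}
The same bound holds within any interval $J$ of indices, with $A_J$ in place of $\alpha$.

By independence, \eqref{eq:child}, \eqref{eq:half} and \eqref{eq:tele},
\[
\Var\ba=\sum_iA_{<i}^2\,\Var(\bx_i)\,E\bm A_{>i}^2\le\eta\alpha a,\qquad\text{where }a=2L\sqrt\alpha\,(1-\sqrt\alpha).
\]
The children's own parameters $\gamma_i$ satisfy $\gamma/\alpha=\prod_i(1-\gamma_i)$, so $\gamma_i\le\delta/\alpha$.
Put $g=\min\{1,\frac45+\delta/\alpha\}$.
Using only (b) and $E\bm B_{>i}^2\le B_{>i}$, we obtain
\[
\Var\bg=\sum_iB_{<i}^2\,\Var(\by_i)\,E\bm B_{>i}^2\le\eta g\gamma\sum_iy_iB_{<i}=\eta g\gamma(1-\gamma).
\]
This proves the first assertion.

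\emph{Step 3: condition \textup{(b)}.}
By \eqref{eq:tilt}, Step 2 and the Cauchy--Schwarz inequality,
\[
\Var\by\le\frac{\eta\alpha(1-\gamma)}{z^3}\Bigl(\sqrt{(1-\gamma)a}+\sqrt{\gamma\alpha g}\Bigr)^2\le\eta\,y(1-y)\frac{a+\alpha g}{z}.
\]
Write $s=\sqrt\alpha$. The two upper bounds on $g$ give
\begin{align*}
a+\alpha g&\le2.8s-2s^2+\delta\le0.98+\delta\le0.99z,\\
a+\alpha g&\le2.8s-1.8s^2\le0.792(1+s^2)\le0.99(\tfrac45+\gamma)z.
\end{align*}
The second line holds because $2.592s^2-2.8s+0.792$ has negative discriminant and $(\frac45+\gamma)z=\frac45(1+\alpha)+\gamma(\frac15+\delta)$.
This proves (b) with $0.99\eta$.

\emph{Step 4: condition \textup{(a)}.}
Telescoping gives $\delta=\sum_jD_j$, where $D_j=w_jB_{<j}A_{>j}$.
Reveal the children in the order $d,\dots,1$.
Put $\bm U_i=A_{<i}\bm A_{>i}$ and $\bm V_i=B_{<i}\bm B_{>i}$, so that $0\le\bm V_i\le\bm U_i$.
The martingale increment of $\bd$ at child $i$ is
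\[
-(\bm U_i-\bm V_i)(\bx_i-x_i)+\bm V_i(\bw_i-w_i).
\]
Its square is at most $\bm U_i\bigl((\bm U_i-\bm V_i)(\bx_i-x_i)^2+\bm V_i(\bw_i-w_i)^2\bigr)$.
Inserting \eqref{eq:child} and collecting the terms that contain $L$, we find
\begin{equation}\label{eq:doob}
\frac{\Var\bd}{\eta}\le\sum_iw_iE(\bm U_i\bm V_i)+L\sum_ix_iA_{\le i}R_i,
\end{equation}
where $R_i=E\bigl(\bm A_{>i}(A_{\le i}\bm A_{>i}-B_{\le i}\bm B_{>i})\bigr)$.
By $\bm B_{>i}\le\bm A_{>i}$ and \eqref{eq:half},
\[
w_iE(\bm U_i\bm V_i)\le D_iA_{<i}A_{>i}^{1/2}.
\]

To bound $R_i$, write it as $\prod_jf_j-\prod_j(f_j-g_j)$, where
\[
(f_j,g_j)=\begin{cases}(1-x_j,\ w_j)&\text{if }j\le i,\\ \bigl(E(1-\bx_j)^2,\ E((1-\bx_j)\bw_j)\bigr)&\text{if }j>i.\end{cases}
\]
This expression is nondecreasing in every $f_j$ and $g_j$ on the region $0\le g_j\le f_j$.
For $j>i$, we may therefore raise $f_j$ to $(1-x_j)^{3/2}$ and then $g_j$ to $w_j$.
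We stay in the region because $w_j\le1-2x_j$.
Now telescope, using $(1-x_j)^{3/2}-w_j\le(1-y_j)(1-x_j)^{1/2}$, to get
\[
R_i\le\sum_jD_jA_{\{l>i,\ l\ne j\}}^{1/2}.
\]
Thus \eqref{eq:doob} is at most $\sum_jD_jC_j$, where
\[
C_j=A_{<j}A_{>j}^{1/2}+L\sum_ix_iA_{\le i}A_{\{l>i,\ l\ne j\}}^{1/2}.
\]

Fix $j$, and now put $s=A_{<j}^{1/2}$ and $t=A_{>j}^{1/2}$.
By \eqref{eq:tele}, the terms $i<j$ of the last sum total at most $2s(1-s)$.
The terms $i\ge j$ total at most
\[
s^2t(1-x_j)(x_j+2-2t)\le s^2t(\tfrac32-t)^2.
\]
For $0\le t\le1$ we have $t(\frac32-t)^2\le\frac12$ and $t+\frac43t(\frac32-t)^2=\frac43(1-(1-t)^3)\le\frac43$.
Since $L=\frac43+\frac1{15}$, it follows that
\[
C_j\le\frac{41}{30}s^2+2Ls(1-s)=\frac{84s-43s^2}{30}\le\frac{42}{43}L<0.99L.
\]
This proves (a) with $0.99\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
The variables $\bd,\by,\bg$ take values in $[0,1]$, so (a)--(c) hold with $\eta=5/4$ up to depth $r-2$.
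By Lemma~\ref{lem:contract}, $\eta$ improves by a factor $0.99$ every two levels.
At depths $0$ and $1$, the variances of $\bx$ and $\by$ are therefore $O(0.99^{r/2})$.
This gives the first bound.

Cut the tree at $e$, and regard the two ends of $e$ as roots of the two parts.
Let $\hat P_1,\hat P_2$ be their boundary laws, $m_1^\xi,m_2^\xi$ their random messages, and $m_1,m_2$ the means.
The joint law of $(\xi,\sigma_e)$ is $\hat P_1\otimes\hat P_2$, multiplied by the summand of $\zeta(m_1^\xi,m_2^\xi)$ in \eqref{eq:zeta} that belongs to $\sigma_e$, and divided by $\zeta(m_1,m_2)\ge3/4$.
Replacing the random messages by their means gives a product law and changes the law by $O(0.99^{r/4})$ in norm.
As $\Delta(e)$ is a $3$-Lipschitz function of the joint law, the second bound follows.
\end{proof}

\section{Variational formula}
In this section, we express the growth rate as a maximal entropy for a general class of random graphs.
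Each vertex has a \emph{sort} from a fixed finite set, such as $\{\text{object},\text{attribute}\}$.

\begin{dfn}
A sequence of random graphs $\HH_n$ on $\{1,\dots,n\}$ is \emph{admissible} if the following hold.
\begin{enumerate}
\item[(A1)] The probability of a graph depends only on the sort of each vertex and on its number of neighbours of each sort.
\item[(A2)] The graphs converge locally in probability to a random rooted tree $(T,o)$, and the number of edges divided by $n$ converges in probability to $\lambda=\frac12E\deg o<\infty$.
\end{enumerate}
\end{dfn}

The graphs of Theorems~\ref{thm:main} and~\ref{thm:er} are admissible, with the stated $T$ and $\lambda$.
To break symmetries, we give all vertices of $\HH_n$ and $T$ independent uniform \emph{marks} in $\{0,1\}^{\mathbb N}$.
Local convergence persists, and the marked tree is unimodular.

\begin{dfn}
A \emph{rule} $\tau$ assigns to each vertex $v$ a law $\tau_v$ on the valid patterns at $v$, as a measurable function of the marked tree rooted at $v$.
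We require that almost surely the two ends of every edge $e$ induce the same law $\tau_e$ on its label.
The \emph{entropy} of the rule is
\[
S(\tau)=E\Bigl(h(\tau_o)-\frac12\sum_{e\ni o}h(\tau_e)\Bigr).
\]
Its \emph{Markov field} $\mu_\tau$ is the law of the labelled tree in which, given $T$, a labelling of $\Lambda_r(o)$ has probability
\begin{equation}\label{eq:markov}
\prod_{v\in\Lambda_r(o)}\tau_v(\sigma_v)\Big/\prod_{e\text{ interior}}\tau_e(\sigma_e).
\end{equation}
Here $\sigma_v$ is the pattern at $v$, and $0/0=0$.
\end{dfn}

Label $\HH_n$ by a uniformly random maximal independent set.
Let $\pi_n$ be the empirical law of the marked labelled graph, rooted at each vertex in turn.
The random measures $\pi_n$ form a tight sequence.
A subsequential limit in distribution, $\pi$, is almost surely a unimodular law of a labelling of $T$.
The conditional law of the pattern at the root given $T$ defines a rule $\tau^\pi$; unimodularity gives the agreement along edges.

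\begin{thm}\label{thm:var}
For an admissible sequence, $S$ attains a maximum $S^*$ over all rules, and $\frac1n\log Z(\HH_n)\to S^*$ in probability.
Every subsequential limit $\pi$ satisfies $S(\tau^\pi)=S^*$ and $\pi=\mu_{\tau^\pi}$ almost surely.
\end{thm}

The proof needs two lemmas and two propositions. Until it is complete, $S^*$ denotes the supremum.

\subsection{Nearly optimal rules}
Let $\Delta_r(\tau)=E\sum_{e\ni o}\Delta(e)$, where $\Delta(e)$ is computed from the law \eqref{eq:markov} given $T$.

\begin{lem}\label{lem:near}
If $S(\tau)=S^*$, then \eqref{eq:markov} is almost surely a weighted law for every $r\ge4$.
For every $\varepsilon>0$, there are a rule $\tau$ and a radius $r$ with $S(\tau)>S^*-\varepsilon$ and $\Delta_r(\tau)<\varepsilon$.
\end{lem}
\begin{proof}
Let $\mu$ be the law \eqref{eq:markov}.
Let $\mu^*$ have maximal entropy among the laws on valid labellings of the ball that agree with $\mu$ on each single boundary edge.
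By (F1), $\mu^*$ is a weighted law.

By the chain rule, the entropy of any law on the ball is at most the sum of its pattern entropies minus the sum of its interior edge entropies.
Equality holds for $\mu$.
Replacing the marginals of $\mu$ by those of $\mu^*$ therefore raises this difference by at least $h(\mu^*)-h(\mu)$, and it preserves the laws on the boundary edges.

Split each mark into two independent marks, and let $\tau$ use only the first.
Select each vertex $v$ whose second mark is the smallest in $\Lambda_{2r}(v)$.
The balls of radius $r$ about the selected vertices are disjoint.
Making the replacement in all of them gives a new rule, so mass transport yields
\[
S^*-S(\tau)\ge E\frac{h(\mu^*)-h(\mu)}{|\Lambda_{2r}(o)|}\ge E\frac{\|\mu-\mu^*\|^2}{2|\Lambda_{2r}(o)|}.
\]
This proves the first assertion.
It also shows that, for fixed $r$, $\|\mu-\mu^*\|\to0$ in probability as $S(\tau)\to S^*$.
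Theorem~\ref{thm:tree} and dominated convergence then give $\limsup\Delta_r(\tau)\le2\lambda C\theta^r$.
Choose $r$ large, and then $\tau$.
\end{proof}

\subsection{Conditioning on neighbourhoods}
Fix $k\ge1$.
Let $\chi_0(v)$ consist of the sort of $v$ and the first $k$ digits of its mark.
Let $\chi_{j+1}(v)$ consist of $\chi_j(v)$ and the multiset of values of $\chi_j$ at the neighbours.
Call $\chi_k(v)$ the \emph{colour} of $v$.

Choose finite sets $\mathcal C_k$ of colours with $P(\chi_k(o)\in\mathcal C_k)\to1$ as $k\to\infty$.
We include only colours for which the vertex and its neighbours have pairwise distinct strings of first $k$ digits.
An edge is \emph{kept} if both ends have colours in $\mathcal C_k$, and its \emph{class} is the pair of these colours.
The \emph{type} of a vertex with colour in $\mathcal C_k$ consists of its colour and the classes of its kept edges.
All other vertices share one further type.
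A vertex is \emph{intact} if its colour lies in $\mathcal C_k$ and all its edges are kept; this depends only on its type.
Note that
\[
\varepsilon_k:=E\bigl(\deg o\cdot\ind\{o\text{ is not intact}\}\bigr)\longrightarrow0.
\]

The $n_b$ edges of a class $b$ form a perfect matching between two disjoint vertex sets, the \emph{sides} of $b$, which are determined by the types.
Replacing it by any other perfect matching between the sides leaves the graph simple.
By induction on $j$, it preserves $\chi_j$ for $j\le k+1$, and by (A1) it preserves the probability of the graph.
Consequently, given the marks, all values of $\chi_{k+1}$ and the edges that are not kept, these matchings are independent and uniform.
We write $Q$ for this conditional law.

The proportions of the types converge in probability.
The volume of the non-intact vertices, divided by $n$, converges in probability to $\varepsilon_k$.
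We may therefore work with sequences of conditionings along which these limits hold and there are at most $(\lambda+1)n$ edges.
Error terms in $n$ refer to fixed $k$.

An \emph{assignment} gives each vertex a label for each of its classes, written as one of the two colours or $0$.
We again call these data the pattern of the vertex.
An assignment makes no reference to the matchings.
It \emph{fits} a graph if the two ends of each kept edge agree.
Its \emph{profile} $\nu$ records, for each type $t$, the number $n_t$ of vertices and the empirical law $\nu_t$ of their patterns.
A profile is \emph{balanced} if the two sides of each class $b$ have the same empirical law $\rho_b$ of labels.
There are $n^{O(1)}$ profiles.

For balanced $\nu$, let $X_\nu$ be the number of fitting assignments with profile $\nu$.
Such an assignment fits with probability $\prod_b\bigl(\prod_\ell(n_b\rho_b(\ell))!/n_b!\bigr)$.
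Stirling's formula therefore gives
\begin{equation}\label{eq:first}
\log E_QX_\nu=nS_k(\nu)+O(\log n),\qquad nS_k(\nu):=\sum_tn_th(\nu_t)-\sum_bn_bh(\rho_b).
\end{equation}
The \emph{planted law} $Q_\nu$ is the uniform law on pairs $(H,\sigma)$ in which $\sigma$ has profile $\nu$ and fits $H$.
Under it, $H$ has density $X_\nu/E_QX_\nu$ with respect to $Q$.
Given $\sigma$, the kept edges form independent uniform matchings, one for each class and label.

Now let $\tau$ be a rule.
Let $\tau^k_t$ be the law under $\mu_\tau$ of the labels of the kept edges at $o$, given only that $o$ has type $t$.
Let $\tau^k_b$ be the law of the label of an edge, given only that it has class $b$.
By unimodularity, it is the same from both sides.
We say that profiles \emph{tend to $\tau$} if $\nu_t\to\tau_t^k$ for all types of positive probability.
For balanced profiles that tend to $\tau$, the numbers $S_k(\nu)$ have a limit $S_k(\tau)$.

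A \emph{kept ball} is a ball in the graph of kept edges, together with the types of its vertices.
Define a measure $\mu^k_\tau$ on pairs consisting of $T$ and a labelling of its kept ball of radius $r$.
Its density, with respect to the law of $T$ times counting measure, is \eqref{eq:markov} on the kept ball with $\tau^k_t$ and $\tau^k_b$ in place of $\tau_v$ and $\tau_e$.

\begin{lem}\label{lem:local}
Fix a rule $\tau$ and a radius $r$.
\begin{enumerate}
\item The measure $\mu_\tau^k$ is a probability measure under which the type of the root has its original law.
If balanced profiles tend to $\tau$, then under $Q_\nu$ the empirical law of the labelled kept balls converges in probability to that given by $\mu^k_\tau$.
\item As $k\to\infty$, we have $S_k(\tau)\to S(\tau)$. Moreover, $\mu^k_\tau$ converges in total variation to the joint law under $\mu_\tau$ of $T$ and the labelling of $\Lambda_r(o)$.
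\end{enumerate}
\end{lem}
\begin{proof}
(1) Explore the matchings from one or two random vertices.
The degrees are bounded, so collisions have vanishing probability.
Hence the empirical law of the kept balls under $Q$ converges to that of a branching process.
By (A2), this is the law of the kept ball of $T$.

Suppose that in this process, crossing an edge of class $b$ in a given direction leads to type $t$ with probability $u(t)$.
In the planted exploration, crossing such an edge with label $\ell$ leads to type $t$ and a compatible pattern $\sigma_v$ with limiting probability $u(t)\tau_t^k(\sigma_v)/\tau_b^k(\ell)$.
These numbers sum to one.
The root has its original type law and a pattern drawn from $\tau^k_t$.
Multiplying these factors gives the density of $\mu_\tau^k$.

(2) Outside an event of vanishing probability, the type of $o$ determines $\Lambda_k(o)$ with $k$ digits of each mark.
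Likewise, the ordered pair of colours of an edge at $o$ determines this ball and the position of the edge in it.
Every bounded measurable function can be approximated in $L^1$ by functions of finite balls and finitely many digits.
Hence the conditional expectations $\tau^k_t$ and $\tau^k_b$ converge in probability to $\tau_o$ and $\tau_e$.
All entropies involved are $O(\deg o)$, so $S_k(\tau)\to S(\tau)$.

By unimodularity, the convergence holds throughout $\Lambda_r(o)$, and all vertices there are intact with probability tending to one.
Thus the densities converge in probability wherever \eqref{eq:markov} is positive.
All of them have total mass one, so Scheff\'e's lemma applies.
\end{proof}

\subsection{Upper bound}
\begin{prop}\label{prop:upper}
Suppose that $(\frac1n\log Z(\HH_n),\pi_n)$ converges in distribution to $(\varphi,\pi)$ along a subsequence.
Then almost surely $\varphi\le S(\tau^\pi)$, with equality only if $\pi=\mu_{\tau^\pi}$.
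\end{prop}
\begin{proof}
Fix a \emph{shape} $A$, that is, a labelled ball of some radius $r$ in a tree, with the sorts and the first $j$ digits of the marks.
Let $k\ge j$.
For a fitting assignment, let $f$ be the proportion of vertices whose ball consists of intact vertices and has shape $A$.
Let $\bar f_\nu$ be its mean under $Q_\nu$.
By symmetry, this is also its mean given $\sigma$.

An exchange of ends changes $nf$ by at most a constant depending only on $A$.
By (F2), there is $a>0$, independent of $k$ and $\nu$, such that
\[
E_{Q_\nu}\exp\bigl(an(f-\bar f_\nu)^2\bigr)\le2.
\]
Summing over profiles and using \eqref{eq:first}, we get
\[
E_Q\sum_{\sigma\text{ fitting}}\exp\bigl(-nS_k(\nu)+an(f-\bar f_\nu)^2\bigr)\le n^{O(1)},
\]
where $\nu$ is the profile of $\sigma$.

Every maximal independent set restricts to a fitting assignment, and at most $3^{\varepsilon_kn+o(n)}$ of them have the same restriction.
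By Markov's inequality, the uniformly random maximal independent set satisfies
\[
\tfrac1n\log Z(\HH_n)\le S_k(\nu)-a(f-\bar f_\nu)^2+\varepsilon_k\log3+o(1)
\]
with high probability.

Both $\nu$ and $f$ are local statistics of $\pi_n$.
Realize the convergence in distribution as almost sure convergence.
Then the profiles tend to $\tau^\pi$, and Lemma~\ref{lem:local}(1) gives the limit of $\bar f_\nu$.
Letting $k\to\infty$ afterwards, Lemma~\ref{lem:local}(2) gives
\[
\varphi\le S(\tau^\pi)-a\bigl(\pi(A)-\mu_{\tau^\pi}(A)\bigr)^2\quad\text{almost surely.}
\]
There are countably many shapes, and their probabilities determine a law.
\end{proof}

\subsection{Lower bound}
\begin{prop}\label{prop:lower}
For every $s<S^*$, we have $Z(\HH_n)\ge e^{sn}$ with high probability.
\end{prop}
\begin{proof}
Fix $\varepsilon>0$, and take $\tau$ and $r$ from Lemma~\ref{lem:near}.
Let $Y_v$ be the isomorphism class of the kept ball of radius $r$ at $v$ together with its boundary labels.
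For a class $b$ at the root, let $g_b(\cdot\mid Y)$ be the law of its label under $\mu^k_\tau$ given $Y_o=Y$.
We may choose $k$ so large that $S_k(\tau)>S^*-\varepsilon$, $\varepsilon_k<\varepsilon$, and
\begin{equation}\label{eq:small}
E_{\mu_\tau^k}\sum_{b\text{ at }o}\|g_b(\cdot\mid Y_o)-\tau_b^k\|<\varepsilon.
\end{equation}
Indeed, conditioning on $(T,\xi)$ instead of $Y_o$ can only increase the left side.
The increased quantity tends to $\Delta_r(\tau)$, by Lemma~\ref{lem:local}, the convergence of $\tau_b^k$ shown in its proof, and the integrability of $\deg o$.

Choose patterns with frequencies tending to $\tau^k_t$.
The label counts on the two sides of each class differ by $o(n)$, so changing $o(n)$ labels gives balanced profiles $\nu$ that tend to $\tau$.
Only $o(n)$ intact vertices have invalid patterns, and their degrees are bounded.
Give label $0$ to the edges that are not kept, and sum Lemma~\ref{lem:basic}(2) over the possible sets of these vertices.
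This yields
\begin{equation}\label{eq:XZ}
X_\nu\le3^{\varepsilon n}e^{o(n)}Z.
\end{equation}

\emph{Step 1: two planted samples are nearly independent.}
Draw $(H,\sigma)$ from $Q_\nu$.
Given $H$, draw $\sigma'$ independently from the same conditional law as $\sigma$.
We compute $Y_v$ from $\sigma$.
Fix a class $b$, one side $V_b$ of it, and labels $\ell,\ell'$.
Put
\[
N_v=\ind\{v\in V_b\}\bigl(\ind\{\sigma_{v,b}=\ell\}-g_b(\ell\mid Y_v)\bigr)\ind\{\sigma'_{v,b}=\ell'\},
\]
with $g_b$ defined arbitrarily at values of $Y$ of limiting probability zero.
We claim that $\frac1n\sum_vN_v\to0$ in $L^2$.

Let $u,v,w$ be independent uniform vertices.
Fix a value $Y$ of positive $\mu^k_\tau$-probability whose root belongs to the side $V_b$.
If $Y_u=Y_w=Y$ and the two balls are disjoint, exchange the patterns of $\sigma$ between them.
The isomorphism between the balls is unique, because a vertex has at most one edge of each class.
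The new assignment has the same profile and still fits $H$, so the exchange is a measure-preserving involution.
It fixes $H$ and $\sigma'$.
It also fixes $N_v$ unless the ball of $v$ meets one of the other two.
As the three balls are disjoint with probability $1-o(1)$,
\[
E\Bigl(\ind\{Y_u=Y_w=Y\}\bigl(\ind\{\sigma_{u,b}=\ell\}-\ind\{\sigma_{w,b}=\ell\}\bigr)\ind\{\sigma'_{u,b}=\ell'\}N_v\Bigr)=o(1).
\]
Averaging over $w$ by Lemma~\ref{lem:local}(1) gives $E(\ind\{Y_u=Y\}N_uN_v)=o(1)$.
Summing over the finitely many $Y$ proves the claim.

Let $\rho_b^{\sigma\sigma'}$ be the empirical joint law of the two labels on $V_b$.
By the claim, \eqref{eq:small} and Lemma~\ref{lem:local}(1), with high probability
\begin{equation}\label{eq:overlap}
\sum_bn_b\|\rho_b^{\sigma\sigma'}-\rho_b\otimes\rho_b\|\le\varepsilon n.
\end{equation}
In particular, with high probability under $Q_\nu$, at least half of the $X_\nu$ fitting assignments $\sigma'$ satisfy \eqref{eq:overlap}.

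\emph{Step 2: counting these assignments.}
Entropy is uniformly continuous on the laws on nine points.
Hence \eqref{eq:overlap} implies
\[
\sum_bn_bh(\rho_b^{\sigma\sigma'})\ge2\sum_bn_bh(\rho_b)-\psi n,
\]
where $\psi>0$ depends only on $\varepsilon$ and $\lambda$, and tends to $0$ with $\varepsilon$.
Given $\sigma$, a fixed $\sigma'$ fits the planted graph with probability at most
\[
\exp\Bigl(-\sum_bn_b\bigl(h(\rho_b^{\sigma\sigma'})-h(\rho_b)\bigr)+O(\log n)\Bigr).
\]
By \eqref{eq:first}, the expected number of fitting $\sigma'$ with profile $\nu$ that satisfy \eqref{eq:overlap} is at most $e^{\psi n+o(n)}E_QX_\nu$.
Step 1 and Markov's inequality now give the upper bound in
\[
n^{-1}E_QX_\nu\le X_\nu\le e^{\psi n+o(n)}E_QX_\nu
\]
with high probability under $Q_\nu$.
The lower bound fails with probability at most $1/n$, since the planted graph has density $X_\nu/E_QX_\nu$.
For the same reason, the displayed event has $Q$-probability at least $e^{-\psi n-o(n)}$.
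On that event, \eqref{eq:first} and \eqref{eq:XZ} give $\log Z\ge(S^*-3\varepsilon)n$ for large $n$.

\emph{Step 3: concentration.}
Two graphs that differ by an exchange of ends coincide after two vertices are deleted.
By Lemma~\ref{lem:basic}(1), their values of $\log Z$ differ by at most $\log4$.
So (F2) gives
\[
Q(|\log Z-E_Q\log Z|\ge tn)\le2e^{-t^2n/(4\lambda+4)}.
\]
Comparing this with Step 2 shows that $E_Q\log Z\ge\bigl(S^*-3\varepsilon-3\sqrt{(\lambda+1)\psi}\bigr)n$ for large $n$.
A second use of concentration, with $\varepsilon$ small enough, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
The pairs $(\frac1n\log Z(\HH_n),\pi_n)$ are tight.
By Propositions~\ref{prop:upper} and~\ref{prop:lower}, every subsequential limit satisfies $S^*\le\varphi\le S(\tau^\pi)\le S^*$ almost surely.
All assertions follow, the last from the equality case of Proposition~\ref{prop:upper}.
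\end{proof}

\section{Typical number of concepts}
In this section, we identify $S^*$ with the largest Bethe value.
Let $\HH_n$ be the non-incidence graph of $\KK_n$ or the graph $G(n,c/n)$.
By the Poisson property, cutting $T$ at a typical edge leaves two independent trees distributed as $T^{(1)}$ and $T^{(2)}$.

\begin{lem}\label{lem:value}
Every solution $m$ defines a rule $\tau^m$ with $S(\tau^m)=\mathcal P(m)$.
\end{lem}
\begin{proof}
For an edge $vw$, let $(x,y)$ be the value of $m$ on the part of the tree on the side of $w$, rooted at $w$.
Let $M_{w\to v}$ take the values $y$, $1-x$ and $1-y$ at the labels $w$, $v$ and $0$.
On the valid patterns at $v$, put
\begin{equation}\label{eq:star}
\tau^m_v(\sigma_v)=\frac1{z_v}\prod_{w\sim v}M_{w\to v}(\sigma_{vw}).
\end{equation}
The normalizing constant $z_v$ is the number $z$ of \eqref{eq:rec}, computed from all neighbours of $v$.
Almost surely the recursion holds on every directed edge.
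It shows that the marginal on $e=vw$ is $M_{w\to v}M_{v\to w}/\zeta_e$, where $\zeta_e$ is \eqref{eq:zeta} for the two messages on $e$.
This is symmetric in $v$ and $w$, so $\tau^m$ is a rule.

Put $\ell_{w\to v}=-E_{\tau^m_e}\log M_{w\to v}$.
It is bounded, because $0\le M\le1$ and $\zeta_e\ge3/4$.
Then
\[
h(\tau^m_v)=\log z_v+\sum_{w\sim v}\ell_{w\to v},\qquad h(\tau^m_e)=\log\zeta_e+\ell_{w\to v}+\ell_{v\to w}.
\]
By unimodularity the terms $\ell$ cancel in $S(\tau^m)$, which leaves $\mathcal P(m)$.
\end{proof}

\begin{lem}\label{lem:cavity}
Every subsequential limit $\pi$ of $\pi_n$ almost surely satisfies $\tau^\pi=\tau^m$ for some solution $m$.
\end{lem}
\begin{proof}
Let $m_\pi(T)=E_\pi(m_o^\xi\mid T)$.
By the probabilistic definition of $m_o^\xi$, this does not depend on $r$.
Here we use that, by Theorem~\ref{thm:var} and Lemma~\ref{lem:near}, $\pi$ induces a weighted law on every ball given $T$.
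Theorem~\ref{thm:tree} then gives
\begin{equation}\label{eq:root}
E_\pi\|m_o^\xi-m_\pi(T)\|\le C\theta^r.
\end{equation}
We show that the messages from the children of $o$ are described by the same function $m_\pi$.

Let $v$ be the vertex $n$, and put $\HH^-=\HH_n-v$.
This is an admissible sequence with the same limit tree.
Given the graph, let $J$ and $\tilde J$ be uniform maximal independent sets of $\HH_n$ and $\HH^-$.
By Lemma~\ref{lem:basic}(1),
\begin{equation}\label{eq:dom}
\mathrm{law}(\HH_n,J^-)\le2\,\mathrm{law}(\HH_n,\tilde J).
\end{equation}
Pass to a further subsequence along which the empirical laws $\tilde\pi_n$ of $(\HH^-,\tilde J)$ converge in distribution to some $\tilde\pi$.
Then \eqref{eq:root} also holds for $\tilde\pi$.
Choose a bounded continuous function $g$ of a law and a marked rooted graph that approximates $m_\pi(T)$ within $\varepsilon$ in mean, both for $(\pi,T)$ and for $(\tilde\pi,T)$.

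Let $m_r(\tilde J,w)$ be the message at $w$ computed from the boundary labels of its ball of radius $r$ in $\HH^-$.
Set it to zero if the ball is not a tree.
Given $\HH^-$ and $\tilde J$, each vertex is adjacent to $v$ with probability at most $c/n$.
Therefore
\[
E\sum_{w\sim v}\bigl\|m_r(\tilde J,w)-g\bigl(\tilde\pi_n,(\HH^-,w)\bigr)\bigr\|\le c(C\theta^r+\varepsilon)+o(1).
\]
By \eqref{eq:dom}, twice this bound holds for $J^-$ and its empirical law.

The labellings of $J$ and $J^-$ differ only on edges that meet $v$ or its neighbours.
So the distance between their empirical laws tends to zero in probability.
Moreover, with high probability, $m_r(J^-,w)$ is the message $m_w^\xi$ in the ball $\Lambda_{r+1}(v)$ labelled by $J$.
By exchangeability, $\pi_n$ and the labelled graph rooted at $v$ converge jointly to $\pi$ and a sample from $\pi$.
Fatou's lemma gives
\[
E\sum_{w\sim o}\|m_w^\xi-g(\pi,T_w)\|\le2c(C\theta^r+\varepsilon),
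\]
where $\xi$ now belongs to $\Lambda_{r+1}(o)$.
Given $\pi$, the mean measure of the subtrees $T_w$ is at most $c$ times the law of $T$.
Thus we may replace $g(\pi,T_w)$ by $m_\pi(T_w)$ at a cost of $c\varepsilon$.
Letting $\varepsilon\to0$ gives
\begin{equation}\label{eq:children}
E\sum_{w\sim o}\|m_w^\xi-m_\pi(T_w)\|\le2cC\theta^r.
\end{equation}

The bounds \eqref{eq:root} and \eqref{eq:children} are summable in $r$, so the messages converge almost surely.
We have $m_o^\xi=F(m_w^\xi:w\sim o)$, and $F$ is continuous.
Hence $m_\pi$ satisfies the recursion for almost every $\pi$.
By iterating the recursion, $m_\pi(T)$ is independent of the marks in any finite ball.
By Kolmogorov's zero--one law it does not depend on the marks at all, so it is a solution.

Finally, the law of the pattern at $o$ given $T$ and $\xi$ is \eqref{eq:star} with the messages $m_w^\xi$.
Take expectations given $T$ and let $r\to\infty$. This shows that $\tau^\pi=\tau^{m_\pi}$.
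\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main}\textup{(1)} and~\ref{thm:er}]
By Lemma~\ref{lem:value}, every solution has $\mathcal P(m)\le S^*$.
By Lemma~\ref{lem:cavity} and Theorem~\ref{thm:var}, some solution attains equality.
The convergence is given by Theorem~\ref{thm:var}.
\end{proof}

\section{Average number of concepts}
It remains to compare the typical number with the average.
A context on $n$ elements can imitate a typical context on $(1+\varepsilon)n$ elements by omitting objects that have every attribute.
The gain in the exponent is linear in $\varepsilon$, and the cost is only quadratic.

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(2)}]
The non-incidence graph has linearly many isolated edges with high probability, and each doubles $Z$.
Hence $\Phi>0$.

Let $j=\lfloor\varepsilon n\rfloor$ and $N=n+j$.
Suppose that $\KK_N$ has $a$ objects, $b$ attributes, $d$ non-incidences, and $i$ objects with every attribute.
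With high probability it has $e^{\Phi N+o(n)}$ concepts, and
\[
(a,b,d,i)=\bigl(p,\ 1-p,\ cp(1-p),\ pe^{-c(1-p)}\bigr)N+o(n).
\]
For small $\varepsilon$, delete $j$ of these $i$ objects.
This preserves the number of concepts and is injective on isomorphism classes.
It divides the order of the automorphism group by $i!/(i-j)!$.
The probability of the new class under $\kappa_{n,p,1-c/n}$, divided by that of the old class under $\kappa_{N,p,1-c/N}$, is therefore
\[
\Bigl(\frac{n!}{N!}\,\frac{i!}{(i-j)!}\,p^{-j}\Bigr)\cdot\Bigl(\frac Nn\Bigr)^{d}\cdot\frac{(1-c/n)^{(a-j)b-d}}{(1-c/N)^{ab-d}}.
\]
Up to $O(\varepsilon^2n)+o(n)$, the logarithms of the three factors are
\[
-c(1-p)\varepsilon n,\qquad cp(1-p)\varepsilon n,\qquad c(1-p)^2\varepsilon n,
\]
and these sum to zero.
Summing over the typical classes gives
\[
\liminf_n\frac1n\log E|\BB{\KK_n}|\ge(1+\varepsilon)\Phi-O(\varepsilon^2).
\]
The right side exceeds $\Phi$ for small $\varepsilon$.
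\end{proof}

\section{Conclusions}
For fixed $0<p<1$ and $c>0$, a typical context drawn from $\kappa_{n,p,1-c/n}$ has $e^{(\Phi+o(1))n}$ concepts, where $\Phi$ is the largest Bethe value of a solution of \eqref{eq:rec}.
The average overstates this number by an exponential factor.
The same recursion gives the growth rate of the number of maximal independent sets of $G(n,c/n)$.
No restriction on $c$ is needed, because Theorem~\ref{thm:tree} holds on all trees.

We have not proved that the solution is unique when $T$ can be infinite, and for this reason the formula takes a maximum.
We leave the uniqueness question open.

\end{document}
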